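\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{myass}{Assumption}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myrem}{Remark}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\def\bR{\mathbb{R}}
\def\cV{\mathcal{V}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\bartheta{\bar{\theta}}

\begin{document}
\title{Distributed Convex Optimization with Inequality Constraints over Time-varying Unbalanced Digraphs with Forged Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random-fixed projected algorithm of Xie, You, Tempo, Song and Wu minimizes a sum of convex functions under local inequality constraints over uniformly jointly strongly connected digraphs. This paper extends their convergence theorem to networks in which an adversary, who sees all data and all past events, chooses the links and forges some of the messages. We give a necessary and sufficient condition on the attack model for exact optimization to be possible. Under this condition, a verified version of their algorithm converges almost surely to a common optimal solution, without cryptography, trusted links, redundant costs or knowledge of out-degrees. In particular, it suffices that every cut carries more genuine than forged messages in every time window of some unknown length. The fraction $1/2$ is optimal on every strongly connected digraph, and no algorithm reaches it in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
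\end{abstract}

\section{INTRODUCTION}
Networks of sensors, vehicles or processors often have to agree on a decision that minimizes a sum of private costs under private constraints. Their links are directed, come and go, and can be tampered with. This paper determines when the exact optimum can still be computed if an adversary both schedules the links and forges messages on them.

When all messages are genuine, unbalanced digraphs are well understood. Push-sum \cite{NO} and the constrained method of \cite{Luan} use column-stochastic weights. Row-stochastic weights, which need no information on out-neighbors, are used in \cite{MA} for fixed graphs and in \cite{LSY} for smooth unconstrained problems over time-varying graphs. Xie et al.\ \cite{Xie} treat local constraints and time-varying row-stochastic weights together. They pass to an epigraph form and apply the random Polyak steps of \cite{Nedic}, which gives the distributed random-fixed projected algorithm (D-RFP). Their proof needs a graph sequence that does not react to the random draws. Graphs that depend on the past are allowed in \cite{LOF,AT}, but with weights that are balanced, at least in conditional expectation.

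None of these methods is designed for forged messages. Resilient methods usually discard extreme values, whether the attack is on nodes \cite{SG,SV} or on links \cite{RESIST}. For general costs their guarantees are approximate, with an error that depends on how much the local costs differ. Exact convergence is known under redundancy of the costs \cite{GV}, or with side information on whom to trust \cite{Yemini}.

The work closest to ours in technique concerns reliable transmission. On a fixed graph with a fixed set of faulty nodes, transmission is governed by the condition that no two admissible fault sets cover a cut \cite{Dolev,Kumar}. There are versions for partial knowledge of the graph \cite{PPS}, for a bounded number of faulty nodes in a dynamic graph \cite{MTD}, and for a bounded number of faulty links or packets \cite{SW,KK,HP}. In those particular models one could run an optimization method on top of the corresponding protocol. Our condition is of the same two-cover type. It applies when the digraph is unknown and changing, and the forged links move and need not be few.

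We improve \cite[Theorem 1]{Xie} as follows.
\begin{itemize}
\item We characterize the attack models under which exact optimization is possible, and show that a verified D-RFP converges under all of them (Theorem \ref{thm:main}). Each message holds one state vector and a string of bits whose length does not depend on the dimension.
\item Uniform joint strong connectivity says that each cut is crossed by some message in each window. We show that it is enough for genuine messages to outnumber forged ones, and that a tie is not enough (Corollary \ref{cor:maj}). At this threshold a superpolynomial cost is unavoidable unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{thm:hard}).
\item Without forgery, the unmodified D-RFP converges over unbalanced graphs that are chosen adaptively and are jointly connected only with a fixed positive probability (Theorem \ref{thm:adaptive}).
\end{itemize}
To our knowledge these results are new. We make explicit one regularity assumption that is absent from the arXiv version of \cite{Xie}. Remark \ref{rem:reg} shows that the theorem stated there is false without an assumption of this kind.

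Section \ref{sec:form} describes the problem and the adversary. Section \ref{sec:alg} constructs the algorithm, Section \ref{sec:conv} states and proves the results, and Section \ref{sec:concl} concludes.

\textbf{Notation}: The norm is Euclidean, $\Pi_\Theta$ is the projection onto $\Theta$, $a_+=\max\{a,0\}$, and $\preceq$ is the entrywise order. The symbol $\bot$ stands for ``no value''. The letter $C$ denotes positive constants that do not depend on time.

\section{Problem Formulation and Motivation}\label{sec:form}
\subsection{Distributed Constrained Optimization}
The nodes $\cV=\{1,\dots,n\}$, $n\ge2$, are to solve
\begin{equation}\label{eq:p0}
\min_{x\in X}\ \sum_{j=1}^nf_j(x)\quad\text{subject to}\quad g_j(x)\preceq0,\ \ j\in\cV .
\end{equation}
The closed convex set $X\subseteq\bR^m$ is public. The real-valued convex functions $f_j$ and $g_j=(g_j^1,\dots,g_j^{\tau_j})$ are private to node $j$. As in \cite{Xie}, the nodes know $n$ and their own indices, and they share a clock.

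At each step $t=1,2,\dots$, every node broadcasts a message. For $i\ne j$ we write $(j,i)\in\cE^t$ if node $j$ receives a message labeled as coming from node $i$. This link \emph{ends in} a set $T\subseteq\cV$ if $j\in T$, and it \emph{enters} $T$ if moreover $i\notin T$. In a \emph{distributed algorithm}, the messages and estimates of a node depend only on public information, its index and private data, its own random coins, and the labeled messages it has received.

\subsection{Forged Messages}
The links in a subset $\cF^t\subseteq\cE^t$ are \emph{forged} and deliver arbitrary content. The other links of $\cE^t$ are \emph{genuine} and deliver what was sent. Receivers are not told which are which. We call $\{(\cE^t,\cF^t)\}_{t\ge1}$ a \emph{pattern}, and any $L$ consecutive terms a \emph{word} of length $L$.

A \emph{closed model} is a nonempty set of patterns defined by forbidding a finite or infinite list of words. It is compact in the product topology, and it is preserved by deleting the first term of a pattern. A \emph{model} is a countable union of closed models. Finite unions of closed models are closed models, so we may write
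\[
\cM=\bigcup_{B\ge1}\cM_B,\qquad \cM_1\subseteq\cM_2\subseteq\cdots,
\]
with each $\cM_B$ closed. The nodes know this description of $\cM$, but they know neither the pattern nor an index $B$ for it.

An \emph{adversary of $\cM$} chooses $\cE^t$, $\cF^t$ and the forged contents at each step. It has unlimited computing power. It sees the problem, all coins tossed so far, and all messages including those of step $t$. It cannot foresee coins, and the pattern it produces must belong to $\cM$.

\begin{mydef}[Confusability]
Let $\varnothing\ne T\subsetneq\cV$. Two patterns, or two words of equal length, are \emph{confusable at $T$} if at every step
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item they have the same links ending in $T$, and
\item each link entering $T$ is forged in at least one of them.
\end{enumerate}
A set of patterns or words is \emph{unambiguous} if no two of its members, distinct or equal, are confusable at any $T$.
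\end{mydef}

Our main example is the \emph{majority model} $\bigcup_B\cN_B$. Here $\cN_B$ consists of the patterns such that, during any $B$ consecutive steps,
\begin{equation}\label{eq:maj}
\#\{\text{genuine messages entering }T\}>\#\{\text{forged messages entering }T\}\quad\text{for all }\varnothing\ne T\subsetneq\cV .
\end{equation}
If nothing is forged, \eqref{eq:maj} is exactly the connectivity assumption of \cite{Xie}.

Condition \eqref{eq:maj} allows many links to be forged forever. On the complete digraph, for instance, it holds whenever each node has fewer than $n/4$ forged incoming links and fewer than $n/4$ forged outgoing links at each step. Voting over repeated transmissions on a link is therefore not enough. Discarding extreme values is not enough either, because the only node that knows of a violated constraint looks like an outlier. We shall instead let the nodes guess which messages are forged and then test the guess together.

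\section{Distributed Algorithms over Time-varying Graphs with Forged Messages}\label{sec:alg}
\subsection{Epigraph Form and the D-RFP}
Following \cite{Xie}, put $\theta=(x,\xi)\in\Theta=X\times\bR^n$, $c^T\theta=\sum_j\xi_j$ and $h_j(\theta)=f_j(x)-\xi_j$. Then \eqref{eq:p0} becomes an instance of
\begin{equation}\label{eq:p1}
\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad h_j(\theta)\le0,\ \ g_j(\theta)\preceq0,\ \ j\in\cV .
\end{equation}
We treat \eqref{eq:p1} for any closed convex $\Theta\subseteq\bR^d$ and any real-valued convex constraint functions. Let $v$ be its optimal value and $\Theta^*$ its solution set. Let $r(\theta)$ be the largest of the violations $h_j(\theta)_+$ and $g_j^l(\theta)_+$.

Fix $\beta\in(0,2)$. For a constraint function $h$, the Polyak step is $P_h(y)=y$ if $h(y)\le0$, and otherwise
\[
P_h(y)=y-\beta\,h(y)\,u/\|u\|^2,\qquad u\in\partial h(y).
\]
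Given $\theta_j^1\in\Theta$ and row-stochastic matrices $A^k=(a_{ji}^k)$, iteration $k$ of the D-RFP \cite[Algorithm 1]{Xie} is
\begin{gather}
\lambda_j^k=\sum_{i=1}^na_{ji}^k\theta_i^k,\label{eq:mix}\\
p_j^k=\lambda_j^k-\zeta^kc,\qquad q_j^k=P_{g_j^{\omega_j^k}}(p_j^k),\qquad w_j^k=P_{h_j}(q_j^k),\qquad\theta_j^{k+1}=\Pi_\Theta(w_j^k).\label{eq:local}
\end{gather}
Here $\omega_j^k\in\{1,\dots,\tau_j\}$ is drawn at random. Throughout, the step sizes are deterministic and satisfy
\begin{equation}\label{eq:step}
\zeta^k>0,\qquad\sum_k\zeta^k=\infty,\qquad\sum_k(\zeta^k)^2<\infty .
\end{equation}

\subsection{Verified Broadcast}
Unambiguity can be detected in bounded time. The argument is the usual one for compact message adversaries, cf.\ \cite{NSW}.

\begin{mylem}[Finite horizon]\label{lem:horizon}
If $\cM$ is unambiguous, then for each $B$ there is $L_B$ such that the set $\cC_B$ of words of length $L_B$ occurring in $\cM_B$ is unambiguous.
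\end{mylem}
\begin{proof}
Any word occurring in $\cM_B$ is the beginning of a pattern of $\cM_B$. If the claim fails, then for each $L$ there are two patterns of $\cM_B$ whose first $L$ terms are confusable at some $T_L$. Along a subsequence, $T_L$ is constant and both patterns converge. The limits lie in $\cM_B$ and are confusable, a contradiction.
\end{proof}

Fix $B$, and write $L=L_B$ and $\epsilon=1/(n^4L)$. We now describe a \emph{frame with parameter $B$}, in which one node, the \emph{speaker}, tries to send a vector to all nodes. During the whole frame, each node tosses a fresh coin for each message after it arrives. It \emph{discards} the message with probability $\epsilon$ and \emph{keeps} it otherwise.

The frame uses a flooding routine, \textsc{Share}, which lasts $(n-1)L$ steps. Certain designated nodes hold one item each. Every node maintains a table with one slot per designated node. Initially a designated node has its own item in its own slot, and all other slots are empty. At each step a node broadcasts its table and fills its empty slots from the well-formed messages it keeps, breaking ties arbitrarily. A filled slot is never changed.

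The frame begins with one run of \textsc{Share} for the speaker's vector. The \emph{record} $R_j^0$ is the vector that node $j$ obtains, or $\bot$ if it obtains none. Then the following three operations are performed for $a=1,\dots,n-1$.
\begin{enumerate}
\item \emph{Compare.} For $L$ steps, node $j$ broadcasts $R_j^{a-1}$. It writes a \emph{log} stating, for each of these steps, on which links it received a message and which of those messages it discarded. It \emph{objects} if a kept message differs from $R_j^{a-1}$.
\item \emph{Share the logs.} All nodes run \textsc{Share} with their logs as items. If its table is full, node $j$ assembles the $n$ logs into a word $Y_j^a$ of length $L$, in which the discarded links are marked as forged.
\item \emph{Extend.} Node $j$ sets $R_j^a=(R_j^{a-1},Y_j^a)$ if $R_j^{a-1}\ne\bot$, it did not object, its table is full, and $Y_j^a\in\cC_B$. Otherwise it sets $R_j^a=\bot$.
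\end{enumerate}
At the end, node $j$ \emph{accepts} the vector $R_j^0$ if $R_j^{n-1}\ne\bot$.

A frame has $(n^2-1)L$ steps and at most $n^4L$ delivered messages. Each message sent contains at most one vector and $O(n^3L)$ bits. We put $\rho_B=\epsilon^{n^4L}$.

\subsection{Verified Random-fixed Projected Algorithm}
Since the nodes know no valid $B$, they increase it slowly. Choose a nondecreasing sequence $W_k\to\infty$ such that
\begin{equation}\label{eq:W}
W_1=1,\qquad W_k/k\ \text{is nonincreasing},\qquad\sum_kW_k(\zeta^k)^2<\infty .
\end{equation}
Such a sequence exists. By \eqref{eq:step} there is a nondecreasing $U_k\to\infty$ with $U_1=1$ and $\sum_kU_k(\zeta^k)^2<\infty$, and we may take $W_{k+1}=\min\{U_{k+1},(k+1)W_k/k\}$. Define
\begin{equation}\label{eq:schedule}
B_k=\max\{B\le k:\ \rho_B\ge\rho_1/(1+\log W_k)\}.
\end{equation}
Then $B_k\to\infty$, and $B_k$ does not depend on the problem. If $\cM$ is closed, we instead take $\cM_1=\cM$ and $B_k=W_k=1$ for all $k$.

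\begin{algorithm}[htbp]
\caption{Verified D-RFP}\label{alg}
\begin{enumerate}\renewcommand{\labelenumi}{\arabic{enumi}:}
\item \textbf{Initialization:} Each node $j$ picks $\theta_j^1\in\Theta$. Set $k=1$.
\item \textbf{Verified broadcast:} Run a frame with parameter $B_k$ in which node $i=1+(k\bmod n)$ sends $\theta_i^k$.
\item \textbf{Mixing:} If node $j$ accepts a vector $y$, it sets $\lambda_j^k=(\theta_j^k+\Pi_\Theta(y))/2$. Otherwise it sets $\lambda_j^k=\theta_j^k$.
\item \textbf{Local update:} Node $j$ draws $\omega_j^k$ and computes $\theta_j^{k+1}$ by \eqref{eq:local}.
\item Increase $k$ by one and return to line 2.
\end{enumerate}
\end{algorithm}

\begin{myrem}
The speaker does not learn who has accepted, and the adversary influences that set. The accepted messages thus form an unbalanced digraph which depends on the past and may stay disconnected for arbitrarily long. The epigraph form is useful here because its solutions do not depend on the weights given to the nodes.
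\end{myrem}
\begin{myrem}
Ignoring links in order to avoid the faulty ones is a known device; see \cite{HP}. The purpose of the nested records is to make a wrong guess harmless even though the logs themselves can be forged.
\end{myrem}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Assumptions and Convergence}
\begin{myass}[Sampling and subgradients]\label{ass:rand}
Each $\omega_j^k$ is uniform on $\{1,\dots,\tau_j\}$ and independent of the past and of the other draws. A constant $D$ bounds the subgradients of the constraint functions on $\Theta$ and at the points where \eqref{eq:local} evaluates them.
\end{myass}
\begin{myass}[Solvability and regularity]\label{ass:reg}
The set $\Theta^*$ is nonempty, and there is $\mu\ge0$ such that $c^T\theta+\mu\,r(\theta)\ge v$ for all $\theta\in\Theta$.
\end{myass}
The bound $D$ exists if the constraint functions are Lipschitz or $\Theta$ is compact. The constant $\mu$ exists whenever \eqref{eq:p1} has a Lagrange multiplier, and so under Slater's condition. It also exists under an error bound as in \cite{Nedic}, namely if the distance from $\theta\in\Theta$ to the feasible set is at most $C\,r(\theta)$.

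\begin{mythm}[Exact condition for almost sure convergence]\label{thm:main}
Let $\cM$ be a model.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item Suppose that $\cM$ is unambiguous and Assumptions \ref{ass:rand}--\ref{ass:reg} hold. Against every adversary of $\cM$, almost surely, all the sequences $\{\theta_j^k\}$ of Algorithm \ref{alg} converge to one point of $\Theta^*$, and
\begin{equation}\label{eq:rate}
\min_{k\le K}\max_{j\in\cV}\big(|c^T\theta_j^k-v|+r(\theta_j^k)\big)=O\Big(1\Big/\sum_{k\le K}\zeta^k\Big),
\end{equation}
with a constant that depends on the sample path.
\item Suppose that $\cM$ is not unambiguous. For every distributed algorithm there are an adversary of $\cM$ and a problem \eqref{eq:p0}, with $X=[-1,1]$, linear costs and no other constraints, such that with probability at least $1/2$ some node fails to converge to the unique solution.
\end{enumerate}
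\end{mythm}

For a closed model all frames have the same length. With $\zeta^k=1/(\sqrt k\log(k+1))$, the bound \eqref{eq:rate} is then $O(\log t/\sqrt t)$ after $t$ communication steps.

\begin{mycor}[Majority on every cut]\label{cor:maj}
The conclusion of Theorem \ref{thm:main}(a) holds for the majority model. If ``$>$'' in \eqref{eq:maj} is weakened to ``$\ge$'', the conclusion of Theorem \ref{thm:main}(b) holds instead. This is so even if $B=2$, the links form any given fixed strongly connected digraph, and the genuine links are uniformly jointly strongly connected.
\end{mycor}
\begin{proof}
Suppose that a pattern of $\cN_B$ and a pattern of $\cN_{B'}$ have the same links ending in $T$. During the first $BB'$ steps, each forges fewer than half of the messages entering $T$. Hence they are not confusable at $T$.

For the second claim, fix the digraph. Let one pattern forge all links at odd steps and none at even steps, and let another do the reverse. These two patterns form a closed model with the stated properties, and they are confusable.
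\end{proof}

Other models are decided just as easily. Suppose that at most $F$ links are forged per step, and that in every $B$ steps each $T$ is entered by $2F+1$ simultaneous links at least once. This model is unambiguous, even though \eqref{eq:maj} may fail. In contrast, a model that lets the adversary forge one arbitrary incoming link of each node at every step is never unambiguous: forge all links from node 1 and take $T=\cV\setminus\{1\}$. So the inexactness of filtering methods in that model cannot be removed.

\begin{mythm}[Adaptively chosen graphs]\label{thm:adaptive}
Let Assumptions \ref{ass:rand}--\ref{ass:reg} hold, and run \eqref{eq:mix}--\eqref{eq:local} with row-stochastic matrices $A^k$ that may depend on the whole past. Suppose that their diagonal entries and their positive entries are at least $\gamma>0$. Suppose also that for some $B$ and $\rho>0$ and every $k$, the union of the graphs of $A^k,\dots,A^{k+B-1}$ is strongly connected with conditional probability at least $\rho$, given the past before iteration $k$. Then almost surely all $\{\theta_j^k\}$ converge to one point of $\Theta^*$, and \eqref{eq:rate} holds.
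\end{mythm}

The setting of \cite[Theorem 1]{Xie} is the case of deterministic matrices with $\rho=1$.

\begin{mythm}[Cost of the optimal threshold]\label{thm:hard}
Consider the two problems with $X=[-1,1]$, $f_1(x)=\pm x$, $f_j=0$ for $j>1$, and no other constraints. Suppose that one randomized distributed algorithm, given $n$ and $B$, stops within a number of steps and bit operations polynomial in $n$ and $B$. Suppose that on both problems and against every adversary of $\cN_B$, with probability at least $2/3$ all its final estimates have the sign of the solution. Then $\mathrm{NP}=\mathrm{RP}$.
\end{mythm}

\begin{myrem}\label{rem:reg}
The inequality in Assumption \ref{ass:reg} cannot simply be dropped, even without forgery. We adapt a classical conic program with a duality gap. Let $\theta=(s,y,z)$, $\Theta=\{z=0\}$ and $c^T\theta=-y$. Give every node $h_j=-1$ and the Lipschitz constraint $g_j=\sqrt{s^2+y^2}-s-z$. Every point $(s,0,0)$ with $s\ge0$ is optimal.

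Start all nodes of the D-RFP at $(1,0,0)$, with $\beta=1$ and $\zeta^k=k^{-2/3}$. They stay equal. Let $\hat y_k>0$ be the second coordinate of $p_j^k$. If the iterates were bounded, the Polyak step would increase $s$ by at least $\hat y_k^4/C$ and decrease $y$ by at most $\hat y_k^3$. Hence $\sum_k\hat y_k^4<\infty$ and $\sum_{k\le K}\hat y_k^3\ge K^{1/3}-C$. But H\"older's inequality then gives $\sum_{k\le K}\hat y_k^3=O(K^{1/4})$. So the iterates are unbounded.
\end{myrem}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:adaptive}}
The convergence proof has three parts. We first show that a frame with a valid parameter never delivers a false vector, and delivers the true one with positive probability. We then prove a deterministic convergence criterion for the D-RFP that tolerates long disconnected periods. Last, we check that the criterion holds almost surely.

Call a frame \emph{lucky} if the messages discarded in it are exactly those on forged links.

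\begin{mylem}[Verification]\label{lem:frame}
Let $\cM$ be unambiguous, and consider a frame with parameter $B$.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item If the pattern lies in $\cM_B$, every accepted vector is the speaker's vector, whatever the coins.
\item If the pattern lies in $\cM_B$ and the frame is lucky, every node accepts.
\item For every adversary, the frame is lucky with conditional probability at least $\rho_B$, given the past.
\end{enumerate}
\end{mylem}
\begin{proof}
(a) Suppose that node $o$ accepts a different vector. Then $R_o^a\neq\bot$ for all $a$. Let $T_a=\{j:R_j^a=R_o^a\}$. A record other than $\bot$ contains its predecessor, so
\[
o\in T_{n-1}\subseteq\dots\subseteq T_1\subseteq T_0 .
\]
The speaker is not in $T_0$. These $n$ sets therefore have sizes between $1$ and $n-1$, and $T_{a-1}=T_a$ for some $a$. Call this set $T$.

Let $Y\in\cC_B$ be the true word during the $a$th comparison, and let $Y'=Y_o^a\in\cC_B$. Each $j\in T$ has $Y_j^a=Y'$, and the slot of $j$ in its own table holds its true log. Hence $Y$ and $Y'$ have the same links ending in $T$. Moreover, such a link is forged in $Y'$ exactly when its receiver discarded the message.

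Now let $(j,i)$ enter $T$ at some step of this comparison, and suppose that it is genuine in $Y$. It delivered $R_i^{a-1}$, which differs from $R_j^{a-1}$ because $j\in T_{a-1}$ and $i\notin T_{a-1}$. Node $j$ did not object, because $j\in T_a$. So it discarded the message, and the link is forged in $Y'$. Thus $Y$ and $Y'$ are confusable at $T$, contrary to Lemma \ref{lem:horizon}.

(b) No word of $\cC_B$ is confusable with itself. So in any $L$ consecutive steps, every nonempty proper subset of $\cV$ is entered by a genuine link. In a lucky frame only true items are put in the tables, and the set of nodes lacking a given item shrinks every $L$ steps until it is empty. Each run of \textsc{Share} therefore gives all items to all nodes. By induction on $a$, all records agree, no node objects, and $Y_j^a$ is the true word, which lies in $\cC_B$.

(c) At most $n^4L$ coins are tossed, each after the status of its link has been fixed. Each matches that status with conditional probability at least $\min\{\epsilon,1-\epsilon\}=\epsilon$.
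\end{proof}

For the second part, fix an integer $N\ge1$ and put $M=(n+1)N$. Split the iterations into \emph{epochs} of length $M$, and each epoch into $n+1$ \emph{blocks} of length $N$. Call an epoch \emph{complete} if every constraint $g_j^l$ is drawn in its first block, and in each of its other $n$ blocks the graphs of the matrices $A^k$ have a strongly connected union. Given iterations $k_1<k_2<\cdots$, write
\[
\ell_b=k_{b+1}-k_b,\qquad Z_b=\sum_{k_b\le k<k_{b+1}}\zeta^k .
\]

\begin{myprop}[Pathwise convergence]\label{prop:path}
Let Assumption \ref{ass:reg} and the subgradient bound of Assumption \ref{ass:rand} hold. Suppose that \eqref{eq:mix}--\eqref{eq:local} hold for all $k\ge k_1$, with $\theta_j^{k_1}\in\Theta$, arbitrary indices $\omega_j^k$, and row-stochastic matrices whose diagonal entries and positive entries are at least $\gamma>0$. If each $k_b$ is the first iteration of a complete epoch and
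\begin{equation}\label{eq:gaps}
\sum_b\ell_bZ_b^2<\infty,
\end{equation}
then all $\{\theta_j^k\}$ converge to one point of $\Theta^*$, and \eqref{eq:rate} holds.
\end{myprop}
\begin{proof}
\emph{Step 1: weights.} There are probability vectors $\pi^k$ with $(\pi^k)^T=(\pi^{k+1})^TA^k$. This classical fact \cite{Blackwell} follows by taking a diagonal subsequence of the first rows of $A^{k'}\cdots A^k$ as $k'\to\infty$. The vectors $\pi^k$ depend on the future, which does no harm in a deterministic argument.

For $k_b\le k\le k_b+2N$, the product $A^{k_b+M-1}\cdots A^k$ spans $n-1$ strongly connected blocks, and its factors have positive diagonals. All its entries are therefore positive, and hence at least $\eta=\gamma^M$. It follows that
\begin{equation}\label{eq:eta}
\pi_j^k\ge\eta\qquad\text{for }j\in\cV,\ \ k_b\le k\le k_b+2N .
\end{equation}
We use no lower bound at other times.

\emph{Step 2: one iteration.} For $z\in\Theta^*$ define
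\[
V_k(z)=\sum_j\pi_j^k\|\theta_j^k-z\|^2,\qquad\bartheta^k=\sum_j\pi_j^k\theta_j^k=\sum_j\pi_j^{k+1}\lambda_j^k,\qquad G_k=c^T\bartheta^k-v .
\]
The function $V_k$ is the one used in \cite{Xie}. Define also
\[
\delta_k=\sum_j\pi_j^{k+1}\Big(\sum_ia_{ji}^k\|\theta_i^k-\lambda_j^k\|^2+\|p_j^k-\lambda_j^k\|^2+\|q_j^k-p_j^k\|^2+\|w_j^k-q_j^k\|^2+\|\theta_j^{k+1}-w_j^k\|^2\Big).
\]
Expanding squares gives
\begin{align*}
\|\lambda_j^k-z\|^2&=\sum_ia_{ji}^k\|\theta_i^k-z\|^2-\sum_ia_{ji}^k\|\theta_i^k-\lambda_j^k\|^2,\\
\|p_j^k-z\|^2&=\|\lambda_j^k-z\|^2-2\zeta^k(c^T\lambda_j^k-v)+2(\zeta^k)^2\|c\|^2-\|p_j^k-\lambda_j^k\|^2 .
\end{align*}
Let $\nu=\min\{1,(2-\beta)/\beta\}$. Both $y'=\Pi_\Theta(y)$ and $y'=P_h(y)$ satisfy
\begin{equation}\label{eq:fejer}
\|y'-z\|^2\le\|y-z\|^2-\nu\|y'-y\|^2 .
\end{equation}
For the Polyak step this follows from $u^T(y-z)\ge h(y)-h(z)\ge h(y)$. Combining these relations and averaging with $\pi^{k+1}$, we get
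\begin{equation}\label{eq:one}
V_{k+1}(z)\le V_k(z)-2\zeta^kG_k+2(\zeta^k)^2\|c\|^2-\nu\delta_k .
\end{equation}

Put $Q_b=\sum_{k_b\le k<k_{b+1}}\delta_k$. Since $\bartheta^{k+1}-\bartheta^k=\sum_j\pi_j^{k+1}(\theta_j^{k+1}-\lambda_j^k)$, convexity of the squared norm gives $\|\bartheta^{k+1}-\bartheta^k\|^2\le4\delta_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
|G_k-G_{k_b}|\le2\|c\|\sqrt{\ell_bQ_b}\qquad\text{for }k_b\le k<k_{b+1}.
\end{equation}

\emph{Step 3: consensus and feasibility at $k_b$.} Let $e=\sqrt{Q_b/(\eta\gamma)}$, and consider the first two blocks of the epoch starting at $k_b$. By \eqref{eq:eta}, every distance that appears with positive weight in $\delta_k$ during these blocks is at most $e$.

Node $j$ makes five such moves per iteration, from $\theta_j^k$ through $\lambda_j^k,p_j^k,q_j^k,w_j^k$ to $\theta_j^{k+1}$. So all its points in these blocks are within $10Ne$ of $\theta_j^{k_b}$. If $a_{ji}^k>0$ at some iteration of these blocks, then $\|\theta_i^k-\lambda_j^k\|\le e$, and hence $\|\theta_i^{k_b}-\theta_j^{k_b}\|\le21Ne$. The second block is strongly connected, so
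\[
\Delta_b:=\max_{i,j}\|\theta_i^{k_b}-\theta_j^{k_b}\|\le21(n-1)Ne .
\]
All points of all nodes in these blocks are thus within $21nNe$ of $\bartheta^{k_b}\in\Theta$.

For every constraint function $h$, the step $P_h$ is applied at one of these points, say $y$. There $h(y)_+\le D\|P_h(y)-y\|/\beta\le De/\beta$. The subgradient inequality at $\bartheta^{k_b}$ gives $h(\bartheta^{k_b})\le De/\beta+21nNDe$. Consequently
\begin{equation}\label{eq:feas}
\Delta_b+r(\bartheta^{k_b})\le C\sqrt{Q_b}.
\end{equation}

\emph{Step 4: optimality.} Assumption \ref{ass:reg} and \eqref{eq:feas} give $G_{k_b}\ge|G_{k_b}|-C\sqrt{Q_b}$. Sum \eqref{eq:one} over $k_b\le k<k_{b+1}$, and use \eqref{eq:drift} and then Young's inequality:
\begin{align*}
V_{k_{b+1}}(z)&\le V_{k_b}(z)-2Z_b|G_{k_b}|+CZ_b\sqrt{\ell_bQ_b}+CZ_b^2-\nu Q_b\\
&\le V_{k_b}(z)-2Z_b|G_{k_b}|-\tfrac\nu2Q_b+C\ell_bZ_b^2 .
\end{align*}
By \eqref{eq:gaps}, $V_{k_b}(z)$ converges for every $z\in\Theta^*$, and
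\begin{equation}\label{eq:sums}
\sum_bQ_b<\infty,\qquad\sum_bZ_b|G_{k_b}|<\infty .
\end{equation}
In particular $\{\bartheta^{k_b}\}$ is bounded. Since $\sum_bZ_b=\infty$, there is a subsequence along which $G_{k_b}\to0$ and $\bartheta^{k_b}$ converges to some $z^*$. By \eqref{eq:feas} and \eqref{eq:sums}, $z^*\in\Theta^*$ and $V_{k_b}(z^*)\to0$ along this subsequence. As $V_{k_b}(z^*)$ converges, its limit is zero, and \eqref{eq:eta} gives $\theta_j^{k_b}\to z^*$ for all $j$.

For $k_b\le k<k_{b+1}$, row-stochasticity and \eqref{eq:fejer} imply
\[
\max_j\|\theta_j^k-z^*\|\le\max_j\|\theta_j^{k_b}-z^*\|+\|c\|Z_b ,
\]
and the right side tends to zero. So the whole sequences converge.

Finally, let $E_k=\max_j(|c^T\theta_j^k-v|+r(\theta_j^k))$. By \eqref{eq:feas}, $E_{k_b}\le|G_{k_b}|+C\sqrt{Q_b}$. Hence $\sum_bZ_bE_{k_b}<\infty$ by \eqref{eq:gaps}, \eqref{eq:sums} and the Cauchy--Schwarz inequality. Since $\sum_{b:\,k_b\le K}Z_b\ge\sum_{k=k_1}^K\zeta^k$, this proves \eqref{eq:rate}.
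\end{proof}

The third part bounds the waiting times between complete epochs.

\begin{mylem}[Waiting times]\label{lem:gaps}
Let $\{W_k\}$ be nondecreasing and satisfy \eqref{eq:W}, and let $\kappa\in(0,1]$. Suppose that each epoch is marked or not, according to the history up to its end. Suppose that the $s$th epoch is marked with conditional probability at least $\alpha_s=\kappa/\sqrt{W_s}$, given the earlier epochs. Then almost surely infinitely many epochs are marked, and their first iterations $k_b$ satisfy \eqref{eq:gaps}.
\end{mylem}
\begin{proof}
Let $s^-$ be the last marked epoch not after $s$, or $0$ if there is none. Let $s^+$ be the first marked epoch after $s$. Since $\alpha_s$ is nonincreasing, successive conditioning gives
\[
\Pr(s-s^-\ge l)\le\exp(-l\alpha_s),\qquad\Pr(s^+-s>l)\le\exp(-l\alpha_{s+l}).
\]
By \eqref{eq:W}, $\alpha_{s+l}\ge\alpha_s/\sqrt2$ for $l\le s$, and $\alpha_{s+l}\ge\kappa/\sqrt{2l}$ for $l>s$. Summing the tails gives $\mathbb E(s^+-s^-)^2\le CW_s$. In particular every $s^+$ is almost surely finite.

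If iteration $k$ lies in epoch $s$, then $W_s\le W_k$. If also $k_b\le k<k_{b+1}$, then $\ell_b=M(s^+-s^-)$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\sum_b\ell_bZ_b^2\le\mathbb E\sum_b\ell_b^2\sum_{k_b\le k<k_{b+1}}(\zeta^k)^2\le CM^2\sum_kW_k(\zeta^k)^2<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Take $N=\max\{B,\tau_1,\dots,\tau_n\}$ and mark the complete epochs. By conditioning block by block, an epoch is complete with conditional probability at least $\rho^n\prod_j\tau_j^{-\tau_j}$. Apply Lemma \ref{lem:gaps} with $W_k=1$, and then Proposition \ref{prop:path}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $N=\max\{n,\tau_1,\dots,\tau_n\}$. Mark an epoch if all its $M$ frames are lucky and the first $\tau_j$ draws of each node $j$ in it are $1,\dots,\tau_j$. For $k$ in epoch $s$, \eqref{eq:W} gives $W_k\le MW_s$. By Lemma \ref{lem:frame}(c) and the choice of $B_k$, epoch $s$ is marked with conditional probability at least
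\[
\Big(\frac{\rho_1}{1+\log(MW_s)}\Big)^M\prod_j\tau_j^{-\tau_j}\ \ge\ \frac{\kappa}{\sqrt{W_s}}
\]
for some constant $\kappa\in(0,1]$. So Lemma \ref{lem:gaps} applies.

Fix a sample path on which its conclusion holds. The pattern of this path lies in $\cM_{B_k}$ for all $k$ beyond some $k_0$. By Lemma \ref{lem:frame}(a), from then on line 3 of Algorithm \ref{alg} is an instance of \eqref{eq:mix} with $\gamma=1/2$. Every node speaks in every block, so by Lemma \ref{lem:frame}(b) every marked epoch after $k_0$ is complete. Proposition \ref{prop:path}, started at the first such epoch, gives the result. Because that proposition is deterministic, $k_0$ need not be a stopping time.
\end{proof}

The remaining two proofs use the technique of running an algorithm on a duplicated network \cite{FLM}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $Y^+,Y^-\in\cM$ be confusable at $T$, and put $S=\cV\setminus T$. In problem $\pm$, let $f_j=0$ for $j\in T$ and $f_j(x)=\mp x$ for $j\in S$. Its unique solution is $\pm1$.

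Run the given algorithm, with independent coins, on one copy of $T$ and two copies $S^+,S^-$ of $S$. The nodes of $S^\pm$ have the data of problem $\pm$. They receive messages from $T\cup S^\pm$ along the links of $Y^\pm$. A node of $T$ has the same incoming links in both patterns. On a link from $T$ it receives what was sent. On a link from $i\in S$ it receives the message of the copy $i^+$ if the link is genuine in $Y^+$, and that of $i^-$ otherwise.

The nodes $T\cup S^+$ then perform an execution on problem $+$ with pattern $Y^+$, against an adversary that simulates $S^-$. A link entering $T$ that is genuine in $Y^-$ is forged in $Y^+$, so it carries the message of $i^-$. Hence the nodes $T\cup S^-$ perform an execution on problem $-$ with pattern $Y^-$, against an adversary that simulates $S^+$.

The estimate of a node of $T$ cannot converge to both $1$ and $-1$. One of the two executions therefore fails with probability at least $1/2$.
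\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
We reduce from \textsc{Max-Cut}, which is NP-complete for connected unweighted graphs \cite{GJS}. The link with \eqref{eq:maj} is the description of a unique maximum cut by inequalities over vertex sets, as in \cite{BL}. We use the isolation lemma \cite{MVV}: if the elements of a set of size $J$ receive independent uniform weights in $\{1,\dots,2J\}$, then any fixed nonempty family of subsets has a unique heaviest member with probability at least $1/2$.

Take a connected graph on $\cV$ with $J$ edges. Give each edge $e$ the weight $\chi_e=2J^2+u_e$, where the $u_e$ are independent and uniform in $\{1,\dots,2J\}$. Every heaviest cut then has the largest possible number of edges, and with probability at least $1/2$ the heaviest cut is unique. Put $B=2J^2+2J$. Activate $e$, in both directions, at the steps $t$ with $(t\bmod B)<\chi_e$. It is active exactly $\chi_e$ times in any $B$ consecutive steps.

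Simulate the algorithm on $2n$ nodes $(j,s)$, where $j\in\cV$ and $s=\pm1$. Node $(j,s)$ runs the program of node $j$. When the edge $\{i,j\}$ is active, it receives the message of $(i,-s)$ with label $i$. Node $(1,s)$ has cost $-sx$, and all other costs are zero. Stop at the polynomial time bound. Output the cut defined by the signs of the estimates of the nodes $(j,+1)$.

Suppose that the heaviest cut is unique, and describe it by $\sigma\in\{\pm1\}^n$ with $\sigma_1=1$. The nodes $(j,\sigma_j)$ perform an execution on the problem with solution $1$, against an adversary that simulates the other $n$ nodes. In this execution the edges cut by $\sigma$ are genuine and the others are forged.

For $\varnothing\ne T\subsetneq\cV$, reversing the signs of $\sigma$ on $T$ gives a different cut, which is strictly lighter. Among the edges between $T$ and its complement, those cut by $\sigma$ thus weigh more than the rest. This is \eqref{eq:maj}, so the pattern lies in $\cN_B$. In the same way, the nodes $(j,-\sigma_j)$ perform an execution with the same pattern on the problem with solution $-1$.

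With probability at least $1/3$ both executions succeed. In that event the estimate of $(j,+1)$ has sign $\sigma_j$ for every $j$. We have thus found a maximum cut in polynomial time with probability at least $1/6$. The size of the output cut can be checked, so repetition puts \textsc{Max-Cut} in RP, and $\mathrm{NP}=\mathrm{RP}$.\qed

\section{Conclusion}\label{sec:concl}
Exact constrained optimization over time-varying unbalanced digraphs with forged messages is possible precisely when the attack model is unambiguous, and a verified D-RFP then achieves it. A strict majority of genuine messages on every cut is enough.

The result settles solvability, not efficiency. Our lower bound on the probability of a lucky frame is exponentially small, and testing membership in $\cC_B$ may take exponential time. Theorem \ref{thm:hard} shows that some superpolynomial cost is inherent at the threshold $1/2$, unless $\mathrm{NP}=\mathrm{RP}$. We leave open the largest forged fraction per cut that can be tolerated in polynomial time.

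\end{document}
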